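# Minimax Uniform Rates for Globally Adaptive Longitudinal Quantile Regression with Arbitrarily Dependent Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study weighted $L_1$-penalized longitudinal quantile regression with $p$ compositional covariates, $s$ of them relevant, when each of $n$ subjects has up to $m$ visits. The quantile model is imposed one visit at a time, and the responses of a subject may be arbitrarily dependent. We assume a local lower bound on the conditional density and nondegenerate sub-Gaussian covariates. Dependence among the covariates is measured by a Hölder exponent $\ell\in[1,m]$. The value $\ell=m$ is always admissible, while $\ell$ is bounded for Gaussian autoregressions with a fixed coefficient. If $n\to\infty$ and $\ell s\log(ep/s)=o(nm)$, a suitably tuned, globally reweighted estimator converges at the rate $\{\ell s\log(ep/s)/(nm)+1/n\}^{1/2}$, uniformly over the quantile levels of interest. Under a minimal signal condition, the rate improves to $\{\ell s/(nm)+1/n\}^{1/2}$. We prove matching minimax lower bounds. Dependence among the responses therefore adds only a dimension-free term $1/n$ to the squared error, and when $\ell\ll m$ the number of relevant covariates may exceed the number of subjects.

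**Key words and phrases:** Compositional covariates; Globally adaptive penalization; Longitudinal data; Minimax rate; Quantile regression.

## 1. Introduction

Microbiome cohorts often follow a modest number of subjects over many visits and record hundreds of relative abundances at each one. Relating these compositions to a biomarker raises three difficulties. The covariates are numerous and sum to one, their effects may differ across the response distribution, and the responses of a subject are dependent in ways that are hard to model. It is then natural to ask whether accuracy is governed by the number of subjects or by the number of records.

The unit-sum constraint is commonly handled by log-contrast models (Aitchison and Bacon-Shone, 1984), which Lin et al. (2014) extended to high dimensions. For quantile regression with independent observations, Belloni and Chernozhukov (2011) obtained the Lasso rate $\sqrt{s\log p/n}$ uniformly over a set $\Delta$ of quantile levels. Zheng et al. (2015) reached $\sqrt{s\log n/n}$ with globally adaptive weights. Ma et al. (2023) carried this approach over to longitudinal compositional data, and Du et al. (2026) studied its computation. Theorem 1 of Ma et al. (2023), our point of departure, gives the uniform rate $\sqrt{s\log n/n}$ when $s^3\log^2\max(n,p)=o(n)$.

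The factor $\log n$ is absent for unpenalized fits (Belloni et al., 2019). Jacobson et al. (2026) recently removed it for a penalized estimator with independent observations. They require $s^2\log p=O(n^\alpha)$ for some $\alpha<1$ and signals of larger order than $\sqrt{s\log(p\vee n)/n}$. None of these bounds improves as the number of visits grows.

Existing gains from repeated visits rest on restrictions on the responses. Belloni et al. (2023) assume $\beta$-mixing in panel quantile regression. For least squares, Belloni et al. (2016) allow general dependence and obtain the rate $\{s\log(p\vee nm)/(n\imath)\}^{1/2}$, where the information index $\imath\le m$ is determined by the least favorable covariate. A single subject-specific random slope makes $\imath$ of order one, even when covariates are independent across visits. In functional data analysis, Cai and Yuan (2011) found squared risks consisting of a term in $nm$ and an additive $1/n$. Their sampling points and measurement errors are independent of the subject's curve.

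In this work, we show that an additive structure of this kind holds for sparse quantile regression, uniformly in $\tau$, with no restriction on the dependence among the responses of a subject. Assume a local density bound and nondegenerate sub-Gaussian covariates with dependence exponent $\ell$, and let $\ell s\log(ep/s)=o(nm)$. We prove that the minimax rate is

$$
\Big\{\frac{\ell s}{nm}+\frac1n\Big\}^{1/2}
$$

when the relevant covariates are known, and that it is attained without this knowledge when the integrated signals exceed a multiple of $\{\ell\log(ep/s)/(nm)\}^{1/2}$. Without a signal condition, the minimax rate has $s\log(ep/s)$ in place of $s$. For bounded $m$, this gives $\sqrt{s/n}$ under nearly linear sparsity. For bounded $\ell$ and growing $m$, it improves on $\sqrt{s/n}$ by the factor $\sqrt{\min(m,s)}$. Our design conditions differ from those of the earlier papers, and Section 3 compares them.

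The usual Lasso argument sets the penalty above the largest coordinate of the score. That coordinate can be of order $n^{-1/2}$ however large $m$ is. We show instead that the excess fluctuation caused by dependence has a dimension-free Euclidean norm. We also bound the curvature of the check loss from below when $s$ exceeds $n$. The proofs combine generic chaining (Talagrand, 2005), the duality for Rademacher averages used in Banach space theory (Pisier, 1989), averaging in the spirit of Maurey's empirical method, and the small-ball idea of Mendelson (2015). Splitting the score between two norms follows Bellec et al. (2018). The reweighting scheme adapts Zhang (2010), whose idea Tan et al. (2022) applied to smoothed quantile regression at a single level.

Section 2 describes the model and the estimators. Section 3 presents the conditions and results, and Section 4 discusses their scope. All proofs are given in the Supplementary Material that follows.

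## 2. Methodology

### 2.1 Longitudinal log-contrast quantile regression model

Subjects $i=1,\dots,n$ are independent and identically distributed. Subject $i$ has $m_i\le m$ visits, and $N=nm$. At visit $k$ we observe a response $Y_{ik}$, a vector $X_{ik}\in\mathbb R^r$ with first entry 1, and a composition $W_{ik}$ with $p$ positive parts. Put $Z_{ik}=\log W_{ik}$, componentwise, and $V_{ik}=(X_{ik}^\top,Z_{ik}^\top)^\top$. For $m_i<k\le m$, set $V_{ik}=0$. The parameter space is

$$
\mathbb H=\Big\{(\alpha^\top,\beta^\top)^\top\in\mathbb R^{r+p}:\ \sum_{j=1}^p\beta_j=0\Big\}.
$$

For $\Delta\subset(0,1)$, the model of Ma et al. (2023) is

$$
Q_{Y_{ik}}(\tau\mid V_{ik},\,m_i\ge k)=V_{ik}^\top\gamma_0(\tau),\qquad \gamma_0(\tau)=(\alpha_0(\tau)^\top,\beta_0(\tau)^\top)^\top\in\mathbb H,\quad \tau\in\Delta. \tag{2.1}
$$

Only the covariates of the current visit are conditioned on. The globally relevant set is $S=\{j:\beta_{0j}(\tau)\ne0\text{ for some }\tau\in\Delta\}$, and $s\in\{1,\dots,p\}$ is an upper bound for $|S|$.

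### 2.2 Globally adaptive $L_1$ penalized estimation

With $\rho_\tau(x)=x(\tau-1\{x\le0\})$, let

$$
\hat\gamma(\tau)\in\arg\min_{\gamma\in\mathbb H}\Big\{Q_\tau(\gamma)+\lambda\sum_{j=1}^p\omega_j(\tau)|\beta_j|\Big\},\qquad Q_\tau(\gamma)=\frac1N\sum_{i=1}^n\sum_{k=1}^{m_i}\rho_\tau(Y_{ik}-V_{ik}^\top\gamma). \tag{2.2}
$$

The weights $\omega_j(\tau)\in[0,\infty]$ may depend on the data, and $\infty\cdot0=0$. Up to the scaling of $\lambda$, this is the estimator of Ma et al. (2023).

### 2.3 Global reweighting

Fix a probability measure $\mu$ on $\Delta$, such as the uniform law on a grid, and a constant $\kappa>0$. Let $\hat\gamma^{(0)}$ solve (2.2) with unit weights. For $\nu\ge0$, let $\hat\gamma^{(\nu+1)}$ solve (2.2) with

$$
\omega_j=1\Big\{\int_\Delta|\hat\beta^{(\nu)}_j(\tau)|\,d\mu(\tau)\le\kappa\lambda\Big\}. \tag{2.3}
$$

Coefficient functions and minimizers are taken to be measurable in $\tau$. Every stage is a linear program at each $\tau$.

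## 3. Theoretical Results

We write $\|\cdot\|$ for the Euclidean norm and impose the following conditions.

**(C1)** Given $m_i\ge k$ and $V_{ik}=v$, the response has a continuous distribution function $F_k(\cdot\mid v)$. For all $v$ in the support, $\tau\in\Delta$ and $|y|\le y_0$,

$$
F_k\{v^\top\gamma_0(\tau)\mid v\}=\tau,\qquad |F_k\{v^\top\gamma_0(\tau)+y\mid v\}-\tau|\ge f_0|y|.
$$

**(C2)** $m^{-1}\sum_{k=1}^mE(V_{ik}^\top u)^2\ge\Lambda_0\|u\|^2$ for all $u\in\mathbb H$.

**(C3)** Each subject carries random vectors $\eta_{ik},\zeta_{ik}\in\mathbb H$, $1\le k\le m$, such that $V_{ik}^\top u=(\eta_{ik}+\zeta_{ik})^\top u$ for $u\in\mathbb H$ and $k\le m_i$. They satisfy:

(a) $\|\eta_{ik}\|\le K$, and all $\eta_{ik}$ lie in a fixed subspace of dimension $q$;

(b) $E\exp\{(\zeta_{ik}^\top u)^2/K^2\}\le2$ for all unit $u\in\mathbb H$;

(c) for some $\ell\in[1,m]$ and all nonnegative measurable $g_1,\dots,g_m$,

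$$
E\prod_{k=1}^mg_k(\zeta_{ik})\le\prod_{k=1}^m\{Eg_k(\zeta_{ik})^\ell\}^{1/\ell}.
$$

Constants denoted by $c$ or $C$, with or without subscripts, are positive and depend only on $(r,q,K,\Lambda_0,f_0,y_0)$.

Condition (C1) requires neither an upper bound on the density nor its smoothness. Condition (C2) implies $Em_i\ge\Lambda_0m$, so $N$ has the order of the expected number of records. The vector $\eta_{ik}$ holds bounded regular covariates and finitely many bounded subject-level factors, and its dependence across visits is unrestricted. Condition (C3)(c) holds in the following cases.

1. It always holds with $\ell=m$, by Hölder's inequality.
2. It holds if the visits can be split into $\ell$ groups within each of which the $\zeta_{ik}$ are independent. This covers $(\ell-1)$-dependent covariates.
3. It holds if $\zeta_{ik}$ is a function of $G_{ik}$, where $(G_{i1},\dots,G_{im})$ is centered Gaussian and its covariance is at most $\ell$ times its block diagonal (Chen et al., 2015, Theorem 1). For a covariance $\Gamma\otimes\Sigma$ with $\Gamma$ a correlation matrix, one may take $\ell=\|\Gamma\|_{\rm op}$. This is at most $(1+|\rho|)/(1-|\rho|)$ for AR(1) correlation, and equals $1+(m-1)\rho$ for exchangeable correlation $\rho\ge0$.

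Nothing further is assumed about the joint law of a subject's data. The conditional ranks of the responses may coincide at all visits, and they may depend on past and future covariates.

For $t\ge1$, define

$$
\delta_n=\Big(\frac{\ell s}{N}+\frac tn\Big)^{1/2},\qquad \lambda_n=\Big\{\frac{\ell\log(ep/s)}{N}\Big\}^{1/2}.
$$

Theorem 1 separates the stochastic error from the effect of the weights.

**Theorem 1.** *Suppose (C1)–(C3) hold. There are constants $c_0,C_0,C_1$ such that, for every $t\ge1$, the following holds with probability at least $1-2e^{-t}$. Simultaneously for all $\tau\in\Delta$, all $\lambda>0$, all weights and all minimizers in (2.2),*

$$
\|\hat\gamma(\tau)-\gamma_0(\tau)\|\le C_1\{\delta_n+b(\tau)\}\quad\text{whenever}\quad\delta_n+b(\tau)\le c_0,
$$

*where*

$$
b(\tau)^2=\sum_{j\in S}\{\lambda\omega_j(\tau)\}^2+\sum_{j\notin S}\{C_0\lambda_n-\lambda\omega_j(\tau)\}_+^2 .
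$$

**Corollary 1.** *Suppose (C1)–(C3) hold, $n\to\infty$ and $\ell s=o(N)$. If $\inf_{j\notin S,\tau\in\Delta}\lambda\omega_j(\tau)\ge C_0\lambda_n$ with probability tending to one, and $\sup_{j\in S,\tau\in\Delta}\lambda\omega_j(\tau)=O_p(\sqrt{\ell/N})$, then*

$$
\sup_{\tau\in\Delta}\|\hat\gamma(\tau)-\gamma_0(\tau)\|=O_p\Big\{\Big(\frac{\ell s}{nm}+\frac1n\Big)^{1/2}\Big\}.
$$

For bounded $m$, the weight conditions of Ma et al. (2023), read on the scale of the summed loss, allow $\lambda\omega_j(\tau)$ of order $\sqrt{\log n/n}$ on $S$ in our normalization. They also imply our condition off $S$. Theorem 1 then returns their rate, and shows that its logarithm comes entirely from the permitted penalty bias.

Their weight $\omega_j=1/\sup_\tau|\check\beta_j(\tau)|$ attains the new rate under a signal condition. To see this, let the pilot $\check\beta$ have uniform error at most $R_n$, and take $\lambda=C_0\lambda_nR_n$. If $\min_{j\in S}\sup_\tau|\beta_{0j}(\tau)|\ge2R_n\sqrt{\log(ep/s)}$, then $\lambda\omega_j\ge C_0\lambda_n$ off $S$ and $\lambda\omega_j\le C_0\sqrt{\ell/N}$ on $S$.

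Theorem 2 shows that the weights (2.3) need only signals of order $\lambda_n$. Let $s_w$ be the number of $j\in S$ with $\int_\Delta|\beta_{0j}|\,d\mu\le2\kappa\lambda$.

**Theorem 2.** *Suppose (C1)–(C3) hold, $\lambda\ge C_0\lambda_n$, $\kappa\ge2C_1$ and $\delta_n+\lambda\sqrt s\le c_0/3$. With probability at least $1-2e^{-t}$, for all $\nu\ge0$,*

$$
\sup_{\tau\in\Delta}\|\hat\gamma^{(\nu)}(\tau)-\gamma_0(\tau)\|\le2C_1(\delta_n+\lambda\sqrt{s_w})+2^{-\nu}C_1\lambda\sqrt s .
$$

**Corollary 2.** *Suppose (C1)–(C3) hold, $n\to\infty$ and $\ell s\log(ep/s)=o(nm)$. Take $\lambda=C_0\lambda_n$, $\kappa=2C_1$ and $\nu\ge\log_2\log(ep)$. Then*

$$
\sup_{\tau\in\Delta}\|\hat\gamma^{(\nu)}(\tau)-\gamma_0(\tau)\|^2=O_p\Big\{\frac{\ell s\log(ep/s)}{nm}+\frac1n\Big\}.
$$

*If also $\min_{j\in S}\int_\Delta|\beta_{0j}|\,d\mu>2\kappa\lambda$, the right side improves to $O_p\{\ell s/(nm)+1/n\}$.*

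The coefficient functions may cross zero or vanish on part of $\Delta$. As an example, take bounded $\ell$, $m=n$, $s=n^{3/2}$, $p$ polynomial in $n$, and integrated signals bounded away from zero. The uniform error is then $O_p(n^{-1/4})$, although $s/n\to\infty$.

We next show that neither rate can be improved, even at a single quantile level. Let $\Delta\subset[\tau_0,1-\tau_0]$ for some $\tau_0\in(0,1/2)$. Let $\mathcal P$ be the class of laws that satisfy (C1)–(C3) and $|S|\le s$ with $r=q=\Lambda_0=y_0=1$ and $K=2$. Here $f_0$ is the standard logistic density at $1+\log\{(1-\tau_0)/\tau_0\}$. Let $\mathcal P^\circ$ be the subclass in which $S=\{1,\dots,s\}$ and $|\beta_{0j}(\tau)|\ge1$ for $j\in S$ and $\tau\in\Delta$.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $n\ge1$, $1\le\ell\le m$, $2\le s\le p$ and $\tau\in\Delta$, every estimator $\tilde\beta$ satisfies*

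$$
\sup_{\mathcal P^\circ}P\Big[\|\tilde\beta-\beta_0(\tau)\|^2\ge c\Big\{\frac{\ell s}{nm}+\frac1n\Big\}\Big]\ge\frac14,
$$

$$
\sup_{\mathcal P}P\Big[\|\tilde\beta-\beta_0(\tau)\|^2\ge c\Big\{\frac{\ell s\log(ep/s)}{nm}+\frac1n\Big\}\Big]\ge\frac14 .
$$

The term $1/n$ concerns the compositional coefficients themselves. Its proof uses covariates that are independent across visits.

When no gain from repeated visits is sought, bounded log-ratios and third moments can replace sub-Gaussian tails.

**Proposition 1.** *Replace (C3) by the condition that $|V_{ik}^\top u|\le K\|u\|_1$ and $E|V_{ik}^\top u|^3\le K^3\|u\|^3$ for all $u\in\mathbb H$. Then Theorems 1 and 2 hold with $\delta_n=\sqrt{st/n}$ and $\lambda_n=\sqrt{(t+\log p)/n}$.*

Our design conditions concern all directions in $\mathbb H$. Zheng et al. (2015) and Jacobson et al. (2026) place their eigenvalue conditions on the relevant block, so the assumptions are not nested. On the other hand, we do not need the asymptotic restriction on cross moments of relevant and irrelevant covariates that appears in Ma et al. (2023) and Jacobson et al. (2026). For $m=1$, Corollary 2 allows $s\log(ep/s)=o(n)$, with an integrated signal threshold of order $\sqrt{\log(ep/s)/n}$.

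## 4. Discussions

The two kinds of within-subject dependence play different roles in the squared error. Dependence among the covariates multiplies the dimension term by $\ell$, whereas dependence among the responses adds $1/n$. Further visits reduce the minimax error until $m/\ell$ reaches the order of $s$, or of $s\log(ep/s)$ for weak signals. Beyond that point only new subjects help. The working independence loss is rate optimal over this whole range.

The results have limits. If the covariates have a persistent high-dimensional component, $\ell$ can be of order $m$, and the oracle rate is then $\sqrt{s/n}$. The tuning parameters depend on $\ell$, $s$ and the constants in the conditions, and we have not analyzed a data-driven choice. We also make no claim about exact support recovery or weak convergence, which the earlier papers establish under their stronger growth conditions.

## Supplementary Material

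### S1. Preliminaries

Put $U_{ik}=F_k(Y_{ik}\mid V_{ik})$ for $k\le m_i$, and let $U_{ik}$ be an independent uniform variable for $k>m_i$. For each $(i,k)$, $U_{ik}$ is uniform and independent of $V_{ik}$. For $k\le m_i$, write $e_{ik}=Y_{ik}-V_{ik}^\top\gamma_0(\tau)$. Condition (C1) gives $f_0y_0\le\tau\le1-f_0y_0$ and

$$
e_{ik}\le0\iff U_{ik}\le\tau,\qquad |U_{ik}-\tau|\ge f_0\min(|e_{ik}|,y_0). \tag{S1}
$$

Direct calculation yields $Q_\tau\{\gamma_0(\tau)+d\}-Q_\tau\{\gamma_0(\tau)\}=D_\tau(d)-G_\tau^\top d$, where

$$
G_\tau=\frac1N\sum_{i,k}V_{ik}(\tau-1\{U_{ik}\le\tau\}),
$$

$$
D_\tau(d)=\frac1N\sum_{i}\sum_{k\le m_i}\big[(V_{ik}^\top d-e_{ik})_+1\{e_{ik}>0\}+(e_{ik}-V_{ik}^\top d)_+1\{e_{ik}\le0\}\big]\ge0 .
$$

By (C3)(c) and independence of subjects, all measurable functions $g_{ik}$ satisfy

$$
E\exp\Big\{\ell^{-1}\sum_{i,k}g_{ik}(\zeta_{ik})\Big\}\le\prod_{i,k}\big[E\exp\{g_{ik}(\zeta_{ik})\}\big]^{1/\ell}. \tag{S2}
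$$

Let $w(H)=E\sup_{z\in H}g^\top z$, where $g$ is standard Gaussian. Put $|u|_*=\sum_{j\notin S}|u_{r+j}|$ and

$$
T_R=\{u\in\mathbb H:\|u\|\le1,\ \lambda_n|u|_*\le R\}.
$$

Take $y=\sqrt{2\log(ep/s)}$ and use $|g_j|\le y+(|g_j|-y)_+$ off $S$. Since $E(|g_j|-y)_+^2\le e^{-y^2/2}\le s/p$, we obtain

$$
w(T_R)\le\sqrt{r+s}+\sqrt s+yR/\lambda_n\le CR\sqrt{N/\ell}\qquad(R\ge\delta_n). \tag{S3}
$$

Throughout, $\varepsilon_i$ are independent random signs, independent of the data. Besides symmetrization, contraction, Lévy's inequality and the bounded differences inequality, we use the following results (Ledoux and Talagrand, 1991; Talagrand, 2005; Bousquet, 2002).

**(F1)** *Majorizing measures.* A finite set $H$ has subsets $H_j$ with $|H_j|\le2^{2^j}$ and $\sup_{z\in H}\sum_{j\ge0}2^{j/2}{\rm dist}(z,H_j)\le Cw(H)$.

**(F2)** *Sudakov's inequality.* An $\epsilon$-separated subset of $H$ has log-cardinality at most $Cw(H)^2/\epsilon^2$.

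**(F3)** *Rademacher sums.* Let $f=\sup_{a\in\mathcal A}|\sum_i\varepsilon_ia_i|$. Then $(Ef^8)^{1/8}\le CEf$, and $(Ef^t)^{1/t}\le Ef+C\sqrt t\sup_{a\in\mathcal A}\|a\|$ for $t\ge1$.

**(F4)** *Bousquet's inequality.* Let $F_1,\dots,F_n$ be i.i.d. separable processes with values in $[0,m]$ and $\sup_vEF_1(v)^2\le\sigma^2$. Then $\Psi=\sup_v\sum_i\{EF_i(v)-F_i(v)\}$ satisfies $P\{\Psi>2E\Psi+C(\sigma\sqrt{nx}+mx)\}\le e^{-x}$.

### S2. Technical lemmas

The first lemma is a form of the generic chaining bound.

**Lemma 1.** *Let $\Phi$ be a random seminorm on a finite-dimensional Euclidean space. Let $A\ge0$ and $B>0$, and suppose $P\{\Phi(z)>(A+B\sqrt x)\|z\|\}\le e^{-x}$ for all $z$ and $x\ge1$. Then, for bounded $H$ and $x\ge1$, with probability at least $1-e^{-x}$,*

$$
\sup_{z\in H}\Phi(z)\le C\Big\{(A+B\sqrt x)\sup_{z\in H}\|z\|+Bw(H)\Big\}.
$$

*Proof.* By continuity we may take $H$ finite. Let $\pi_jz$ be a nearest point to $z$ in the set $H_j$ of (F1). Let $j_0$ be the least integer with $2^{j_0}\ge x+A^2/B^2$. Call $\pi_{j_0}z$ a link of level $j_0$, and $\pi_jz-\pi_{j-1}z$ a link of level $j>j_0$.

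There are at most $2^{2^{j+1}}$ links of level $j$. Each link $v$ of that level satisfies $\Phi(v)\le3B2^{j/2}\|v\|$, except with probability $\exp(-4\cdot2^j)$. The total exceptional probability is at most $\sum_{j\ge j_0}2^{2^{j+1}}\exp(-4\cdot2^j)\le e^{-x}$. Summing over the links of $z$ and applying (F1) proves the claim. ∎

**Lemma 2.** *Let $T$ be a compact symmetric subset of the unit ball of $\mathbb H$. Put $\|z\|_T=\sup_{u\in T}z^\top u$ and $w=w(T)$. Under (C1) and (C3), for $1\le t\le n$,*

$$
\Big(E\sup_{0\le\tau\le1}\|G_\tau\|_T^t\Big)^{1/t}\le C\big(\sqrt{t/n}+w\sqrt{\ell/N}\big).
$$

*Proof.* Let $\mathbf V_i$ be the matrix with rows $V_{i1}^\top,\dots,V_{im}^\top$. For a unit $u\in\mathbb H$, we have $\|\mathbf V_iu\|^2\le2K^2m+2\sum_k(\zeta_{ik}^\top u)^2$. Hence (S2) and Markov's inequality give, for any set $J$ of subjects and fixed unit vectors $u_i\in\mathbb H$,

$$
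P\Big\{\sum_{i\in J}\|\mathbf V_iu_i\|^2>4K^2(|J|m+\ell x)\Big\}\le e^{-x}. \tag{S4}
$$

*Step 1: duality.* For a map $u:\{-1,1\}^n\to T$, put $z_i=E_\varepsilon\{\varepsilon_iu(\varepsilon)\}$. Let $\mathcal H\subset\mathbb H^n$ be the set of all resulting vectors $z=(z_1,\dots,z_n)$. Bessel's inequality gives $\sum_i\|z_i\|^2\le1$. Choosing the best $u$ separately for each sign vector shows that, for any $y_1,\dots,y_n$,

$$
E_\varepsilon\Big\|\sum_i\varepsilon_iy_i\Big\|_T=\sup_{z\in\mathcal H}\sum_iy_i^\top z_i . \tag{S5}
$$

Taking $y_i$ standard Gaussian for $i\in J$ and zero otherwise, we find that the projection of $\mathcal H$ on the blocks in $J$ has Gaussian width $\sqrt{|J|}\,w$.

*Step 2: a bound that involves only the covariates.* Consider the seminorm $\Phi_J(z)=\sum_{i\in J}\|\mathbf V_iz_i\|$. By the Cauchy–Schwarz inequality and (S4), it satisfies the hypothesis of Lemma 1 with $A=2K\sqrt{|J|m}$ and $B=2K\sqrt\ell$.

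For $|J|=j\ge1$, apply Lemma 1 at level $x+2j\log(en/j)$. The exceptional probabilities sum over all $J$ to at most $e^{-x}\sum_{j\ge1}(en/j)^{-j}\le e^{-x}$. Since $j\log(en/j)\le2\sqrt{nj}$ and $\ell\le m$, the variable

$$
\Theta=\max_{J\ne\emptyset}\ (n|J|)^{-1/4}\sup_{z\in\mathcal H}\Phi_J(z)
$$

is at most $C(\sqrt{mx}+w\sqrt\ell)$ with probability at least $1-e^{-x}$, for every $x\ge1$. Therefore $(E\Theta^t)^{1/t}\le C(\sqrt{mt}+w\sqrt\ell)$.

Now condition on the data. Let $\mathcal B$ be any set of pairs $(i,k)$, possibly depending on the data, and let $b_i$ be the number of its pairs that belong to subject $i$. At most $|\mathcal B|/y^2$ subjects have $\sqrt{b_i}>y$. By (S5),

$$
\begin{aligned}
E_\varepsilon\Big\|\sum_{(i,k)\in\mathcal B}\varepsilon_iV_{ik}\Big\|_T
&\le\sup_{z\in\mathcal H}\sum_i\sqrt{b_i}\,\|\mathbf V_iz_i\|
=\sup_{z\in\mathcal H}\int_0^{\sqrt m}\Phi_{\{i:\sqrt{b_i}>y\}}(z)\,dy\\
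&\le\Theta\int_0^{\sqrt m}(n|\mathcal B|/y^2)^{1/4}dy=2\Theta(N|\mathcal B|)^{1/4}.
\end{aligned} \tag{S6}
$$

*Step 3: uniformity in $\tau$.* Order the $N$ pairs by increasing $U_{ik}$. Let $P_j$ be the sum of $\varepsilon_iV_{ik}$ over the first $j$ pairs, and put $M=\max_j\|P_j\|_T$.

Every initial segment is a disjoint union of dyadic blocks of distinct lengths, and there are at most $N/2^d$ blocks of length $2^d$. Bound the maximum over the blocks of one length through eighth moments. Then (F3) and (S6) give

$$
E_\varepsilon M\le C\Theta\sum_{d\ge0:\,2^d\le N}(N/2^d)^{1/8}(N2^d)^{1/4}\le C\Theta\sqrt N .
$$

The second part of (F3) gives $(E_\varepsilon M^t)^{1/t}\le C\Theta\sqrt N+C\sqrt{tm}\,\Sigma$, where $\Sigma=\sup_{u\in T}(\sum_i\|\mathbf V_iu\|^2)^{1/2}$. By (S4) and Lemma 1, $(E\Sigma^t)^{1/t}\le C(\sqrt N+\sqrt{\ell t}+w\sqrt\ell)$. As $\ell t\le mt\le N$,

$$
(EM^t)^{1/t}\le C\sqrt N(\sqrt{mt}+w\sqrt\ell).
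$$

Finally, $NG_\tau$ is a sum of $n$ independent centered processes. Its symmetrized version is $\tau P_N-P_{j(\tau)}$, where $j(\tau)=\#\{(i,k):U_{ik}\le\tau\}$. This has seminorm at most $2M$, so symmetrization completes the proof. ∎

The next lemma controls counts in which the visits are selected in an arbitrary way.

**Lemma 3.** *Suppose (C3)(c) holds. Let $A_{ik}\in\{0,1\}$ satisfy $EA_{ik}\le a$, and let the arrays $(A_{ik},\zeta_{ik})_{k\le m}$ be i.i.d. over subjects. For any finite family $\mathcal C$ of Borel sets, any $\theta>0$ and any integer $L\ge1$,*

$$
E\max_{B\in\mathcal C}\sum_{i,k}\big[E\{A_{ik}1_B(\zeta_{ik})\}-A_{ik}1_B(\zeta_{ik})\big]\le2\theta Na+2\ell L\log|\mathcal C|+3mL+6Ne^{-\theta^2L/2}.
$$

*Proof.* Symmetrize over subjects, and average over $L$ independent sign vectors $(\varepsilon_{ij})_{i\le n}$, $j=1,\dots,L$. The left side is then at most

$$
2E\max_{\mathbf B\in\mathcal C^L}\sum_{i,k}A_{ik}\phi_i^{\mathbf B}(\zeta_{ik}),\qquad\phi_i^{\mathbf B}(z)=\frac1L\sum_{j=1}^L\varepsilon_{ij}1_{B_j}(z).
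$$

Since $\phi_i^{\mathbf B}\le1$, this is at most $2\theta Na+2E\max_{\mathbf B}M_{\mathbf B}$, where $M_{\mathbf B}=\sum_{i,k}1\{\phi_i^{\mathbf B}(\zeta_{ik})>\theta\}$. The variables $A_{ik}$ no longer appear. Put

$$
\Xi=\max_{y\in\{0,1\}^L}\#\Big\{i:\sum_j\varepsilon_{ij}y_j>\theta L\Big\}.
$$

For each $z$, at most $\Xi$ subjects have $\phi_i^{\mathbf B}(z)>\theta$. The law of $\zeta_{ik}$ does not depend on $i$, so $E(M_{\mathbf B}\mid\varepsilon)\le m\Xi$. By (S2), $E\{\exp(M_{\mathbf B}/\ell)\mid\varepsilon\}\le\exp\{(e-1)m\Xi/\ell\}$. Jensen's inequality therefore gives

$$
E\big(\max_{\mathbf B}M_{\mathbf B}\mid\varepsilon\big)\le\ell L\log|\mathcal C|+(e-1)m\Xi .
$$

Each of the $2^L$ counts defining $\Xi$ is binomial, with success probability at most $e^{-\theta^2L/2}$ by Hoeffding's inequality. The same exponential moment argument yields $E\Xi\le L\log2+(e-1)ne^{-\theta^2L/2}$. Combining the bounds proves the lemma. ∎

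**Lemma 4.** *Under (C1)–(C3), there are $c_1,c_2$ such that the following holds for each $R\in[\delta_n,c_1]$. With probability at least $1-e^{-c_2nR}$, we have $D_\tau(Ru)\ge c_2R^2$ for all $\tau\in\Delta$ and all unit $u\in T_R$.*

*Proof.* For unit $v\in\mathbb H$, the third absolute moment of $V_{ik}^\top v$ is bounded by a constant. Together with (C2) and the Paley–Zygmund inequality, this gives constants $h,\pi_0>0$ and signs $\sigma(v)$ such that

$$
m^{-1}\sum_kP\{\sigma(v)V_{ik}^\top v\ge5h\}\ge3\pi_0 . \tag{S7}
$$

Put $a=f_0hR/4$. We take $c_1$, and hence $a$, as small as needed. Since $R\ge\delta_n$, we have $1/n\le Ca^2$, and (S3) gives $\ell\,w(T_R)^2\le CNa^2$.

We claim that there are nonrandom signs $\sigma_u$ such that, for each fixed interval $I\subset[0,1]$ of length $a$, with probability at least $1-2e^{-cna}$,

$$
\#\{(i,k):U_{ik}\in I,\ \sigma_uV_{ik}^\top u\ge h\}\ge\pi_0Na\quad\text{for all unit }u\in T_R. \tag{S8}
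$$

*Step 1: counts on a net.* Let $\mathcal N$ be a maximal $a^{1/4}$-separated set of unit vectors in $T_R$. By (F2), $\ell\log|\mathcal N|\le CNa^{3/2}$. Let $v(u)$ be a nearest point of $\mathcal N$ to $u$, and set $\sigma_u=\sigma\{v(u)\}$. By (C3)(a), we can round $\eta_{ik}$ to a vector $\tilde\eta_{ik}$ in a fixed set of at most $C$ points, with $\|\eta_{ik}-\tilde\eta_{ik}\|\le h$. For $v\in\mathcal N$, define

$$
M_v=\#\{(i,k):k\le m_i,\ U_{ik}\in I,\ \sigma(v)(\tilde\eta_{ik}+\zeta_{ik})^\top v\ge4h\}.
$$

Because $U_{ik}$ is independent of $V_{ik}$, (S7) gives $EM_v\ge3\pi_0Na$.

For each possible value $\eta$ of $\tilde\eta_{ik}$, apply Lemma 3 with $A_{ik}=1\{k\le m_i,U_{ik}\in I,\tilde\eta_{ik}=\eta\}$ and the half-spaces $\{z:\sigma(v)(\eta+z)^\top v\ge4h\}$, $v\in\mathcal N$. Choose $L=\lceil a^{-1/4}\rceil$ and $\theta=a^{1/16}$. This gives

$$
E\max_{v\in\mathcal N}(EM_v-M_v)\le CN\{a^{17/16}+a^{5/4}+a^{7/4}+\exp(-a^{-1/8}/2)\}\le CNa^{17/16}.
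$$

The contribution of one subject to $M_v$ lies in $[0,m]$ and has second moment at most $m^2a$. By (F4) with $x=cna$, we have $\min_vM_v\ge2\pi_0Na$ with probability at least $1-e^{-cna}$.

*Step 2: leaving the net.* Put $j=\lceil\pi_0Na\rceil$. Let $\Phi(z)$ be the Euclidean norm of the $j$ largest of the $N$ numbers $|\zeta_{ik}^\top z|$, which is a seminorm. For unit $z\in\mathbb H$ and $y=\log(N/j)$,

$$
\Phi(z)^2/K^2\le jy+\sum_{i,k}\{(\zeta_{ik}^\top z)^2/K^2-y\}_+ .
$$

By (C3)(b), the exponential of each summand has mean at most $1+2e^{-y}$. By (S2), the sum exceeds $2j+\ell x$ with probability at most $e^{-x}$. Thus Lemma 1 applies with $A=K\sqrt{j(y+2)}$ and $B=K\sqrt\ell$.

Use it on the set of differences $u-v(u)$, which has radius at most $a^{1/4}$ and width at most $2w(T_R)$. Take $x=j/\ell\ge\pi_0na\ge1$. With probability at least $1-e^{-\pi_0na}$,

$$
\sup_u\Phi\{u-v(u)\}\le C\sqrt j\,\big\{a^{1/4}\sqrt{\log(C/a)}+\sqrt a\big\}<h\sqrt j .
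$$

On this event, for every $u$, fewer than $\pi_0Na$ pairs have $|\zeta_{ik}^\top\{u-v(u)\}|>h$. Every other pair counted in $M_{v(u)}$ satisfies $\sigma_uV_{ik}^\top u\ge4h-h-Ka^{1/4}-h\ge h$. This proves (S8).

*Step 3: from counts to curvature.* Apply (S8) to all intervals $((l-1)a,la]\subset[0,1]$ with integer $l$. Since $nR\ge1/R$, the total exceptional probability $2a^{-1}e^{-cna}$ is at most $e^{-c_2nR}$ for small $c_1$ and $c_2$.

Fix $\tau\in\Delta$ and $u$, and recall that we may assume $2a<f_0y_0$. If $\sigma_u=1$, choose one of these intervals inside $(\tau,\tau+2a]$. By (S1), every pair counted in (S8) has $0<e_{ik}\le hR/2$, and also $RV_{ik}^\top u\ge hR$. If $\sigma_u=-1$, choose one inside $(\tau-2a,\tau]$. Every counted pair then has $-hR/2\le e_{ik}\le0$ and $RV_{ik}^\top u\le-hR$.

In both cases each counted pair contributes at least $hR/2$ to $ND_\tau(Ru)$. Hence $D_\tau(Ru)\ge\pi_0ahR/2\ge c_2R^2$. ∎

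### S3. Proofs of the main results

**Proof of Theorem 1.** We may assume $\delta_n\le c_0\le1$, so that $t\le n$. Apply Lemma 2 to $T=T_{\delta_n}$, and use (S3) and Markov's inequality. For nonzero $d\in\mathbb H$, the vector $d/(\|d\|+\lambda_n|d|_*/\delta_n)$ lies in $T_{\delta_n}$. So there is $C_2\ge1$ such that, with probability at least $1-e^{-t}$,

$$
|G_\tau^\top d|\le C_2(\delta_n\|d\|+\lambda_n|d|_*)\quad\text{for all }\tau\in\Delta,\ d\in\mathbb H. \tag{S9}
$$

Apply Lemma 4 at all radii $R_j=2^j\delta_n\le c_1$, $j\ge0$. Since $n\delta_n\ge t/\delta_n\ge t/c_0$, the exceptional probabilities sum to at most $e^{-t}$ when $c_0$ is small. We work on the intersection of these events, which does not depend on the weights.

Set $C_0=2C_2$, $M=C_2\max(1,2/c_2)$ and $C_1=2M$, and take $c_0\le c_1/C_1$. Fix $\tau$, the weights and a minimizer, and suppose $\delta_n+b\le c_0$, where $b=b(\tau)$. Let $R$ be the smallest of the numbers $2^j\delta_n$ that is at least $M(\delta_n+b)$. Then $R\le C_1(\delta_n+b)\le c_1$.

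Suppose $\|\hat\gamma(\tau)-\gamma_0(\tau)\|\ge R$. Let $\gamma_0(\tau)+d$ be the point of the segment between them with $\|d\|=R$. By convexity, the objective in (2.2) is no larger there than at $\gamma_0(\tau)$. Hence

$$
D_\tau(d)+\sum_{j\notin S}\lambda\omega_j|d_{r+j}|\le G_\tau^\top d+\sum_{j\in S}\lambda\omega_j|d_{r+j}| .
$$

Use $\lambda\omega_j\ge C_0\lambda_n-(C_0\lambda_n-\lambda\omega_j)_+$ off $S$, then (S9) and the Cauchy–Schwarz inequality. This gives

$$
D_\tau(d)+C_2\lambda_n|d|_*\le C_2(\delta_n+b)R\le C_2R^2/M .
$$

Since $D_\tau\ge0$ and $M\ge1$, it follows that $d/R\in T_R$. Lemma 4 now yields $c_2R^2\le D_\tau(d)\le c_2R^2/2$, a contradiction. Therefore $\|\hat\gamma(\tau)-\gamma_0(\tau)\|<R\le C_1(\delta_n+b)$. ∎

Corollary 1 follows because $\sup_\tau b(\tau)=O_p(\sqrt{\ell s/N})$ and $t$ can be taken arbitrarily large.

**Proof of Theorem 2.** Work on the event of Theorem 1, and let $d_\nu$ be the uniform error at stage $\nu$. At stage 0 we have $b\le\lambda\sqrt s$. So $d_0\le C_1(\delta_n+\lambda\sqrt s)$, which implies the asserted bound.

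Suppose the bound holds at stage $\nu$, and put $J=\{j:\int|\hat\beta_j^{(\nu)}-\beta_{0j}|\,d\mu>\kappa\lambda\}$. By Jensen's inequality,

$$
|J|(\kappa\lambda)^2\le\int\|\hat\beta^{(\nu)}(\tau)-\beta_0(\tau)\|^2d\mu(\tau)\le d_\nu^2 .
$$

An index outside $S$ with weight zero belongs to $J$. An index in $S$ with weight one belongs to $J$ or is counted by $s_w$. Thus the next weights satisfy

$$
b\le\lambda\sqrt{s_w+|J|}\le\lambda\sqrt{s_w}+d_\nu/(2C_1).
$$

By the induction hypothesis, $\delta_n+b\le3(\delta_n+\lambda\sqrt s)\le c_0$. Theorem 1 then gives $d_{\nu+1}\le C_1(\delta_n+\lambda\sqrt{s_w})+d_\nu/2$, which is the bound at stage $\nu+1$. ∎

Corollary 2 follows from $s_w\le s$ and $2^{-\nu}\lambda\sqrt s\le C_0\sqrt{\ell s/N}$. Under its signal condition, $s_w=0$.

**Proof of Theorem 3.** Take $m_i=m$ and $X_{ik}=1$. Let $\xi_{ik}$ be uniform on $\{-1,1\}^p$, and let $W_{ik}$ be proportional to $\exp(\xi_{ik})$. For zero-sum $\beta$, we have $Z_{ik}^\top\beta=\xi_{ik}^\top\beta$. In both constructions below, $Y_{ik}-\xi_{ik}^\top\beta$ is standard logistic given $\xi_{ik}$, so that $\beta_0(\tau)=\beta$. Conditions (C1), (C2) and (C3)(a,b) then hold with the stated constants.

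We may reveal the $\xi_{ik}$ to the estimator. Fix a zero-sum vector $\beta^\circ$ with support $\{1,\dots,s\}$, whose nonzero entries are large enough to keep the perturbations below in $\mathcal P^\circ$. It suffices to prove the lower bound for each of the two terms separately.

*The dimension term.* Split the visits into blocks of length $\lfloor\ell\rfloor$, the last one possibly shorter. Repeat the same record within a block, and make the blocks independent. Then (C3)(c) holds, and there are $N'\le4N/\ell$ independent records. The second derivative of the negative logistic log-density is at most $1/2$. So the Kullback–Leibler divergence between parameters $\beta$ and $\beta'$ is at most $N'\|\beta-\beta'\|^2/4$.

For $1\le j\le d$, the $j$-sparse vectors in the unit ball of $\mathbb R^d$ contain a $1/3$-separated set $\mathcal M$ with

$$
\log|\mathcal M|\ge\max\{\log3,\ cj\log(ed/j)\}.
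$$

If $d<36j$, a volume argument on the first $j$ coordinates gives $3^j$ such points. Otherwise, take $j$ disjoint blocks of $B=\lfloor d/j\rfloor\ge36$ coordinates, and place one entry $j^{-1/2}$ in each block. Greedy selection gives at least $(\sqrt B/2)^j\ge\max(3,B^{j/4})$ vectors, any two of which differ in more than $j/2$ blocks.

Embed $\mathbb R^d$ isometrically in the zero-sum vectors by $\iota(x)=(x_1,-x_1,\dots,x_d,-x_d,0,\dots,0)/\sqrt2$. Put $j=\lfloor s/2\rfloor$ and $\theta^2=\log|\mathcal M|/(10N')$. For $\mathcal P^\circ$, use $d=j$ and the parameters $\beta^\circ+\theta\iota(\mathcal M)$. For $\mathcal P$, use $d=\lfloor p/2\rfloor$ and the parameters $\theta\iota(\mathcal M)$.

All pairwise divergences are at most $\log|\mathcal M|/10$. By Fano's inequality, under one of these parameters the error is at least $\theta/6$ with probability at least $0.9-\log2/\log3>1/4$. In the two cases, $\theta^2\ge c\ell s/N$ and $\theta^2\ge c\ell s\log(ep/s)/N$, respectively.

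*The term $1/n$.* Now let all $\xi_{ik}$ be independent, so that (C3)(c) holds for every $\ell$. Put $\theta=1/(8\sqrt n)$ and $\beta^\pm=\beta^\circ\pm\theta(1,-1,0,\dots,0)^\top$. Let $f^\pm(y\mid\xi)$ be the corresponding logistic densities.

Their locations differ by at most $4\theta$, and the logistic log-density is 1-Lipschitz. Hence $|f^+-f^-|\le\tanh(2\theta)(f^++f^-)\le2\theta(f^++f^-)$. It follows that

$$
g^\pm=\frac{f^++f^-}2\pm\frac{f^+-f^-}{4\theta}
$$

are conditional densities, and that $f^\pm=(\tfrac12\pm\theta)g^++(\tfrac12\mp\theta)g^-$.

Give each subject a latent type, $+$ or $-$, independent of the covariates. Given the type and the covariates, draw the responses independently from $g^+$ or $g^-$ according to the type. Under $P^\pm$, let type $+$ have probability $\tfrac12\pm\theta$. Each visit then has conditional density $f^\pm$, so both laws belong to $\mathcal P^\circ\subset\mathcal P$.

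The two laws differ only in the distribution of the $n$ types. Their divergence is therefore at most

$$
2n\theta\log\frac{1+2\theta}{1-2\theta}\le16n\theta^2=\frac14,
$$

whatever the value of $m$. By Pinsker's inequality and the two-point method, under one of them the error is at least $\sqrt2\,\theta$ with probability at least $(1-8^{-1/2})/2>1/4$. ∎

**Proof of Proposition 1.** The proofs of Theorems 1 and 2 use only (S9), (S8) and $n\delta_n^2\ge t$. It thus suffices to verify (S9) and (S8) with the new $\delta_n$ and $\lambda_n$.

Replace $V_{ik}$ by its projection on $\mathbb H$, whose coordinates are bounded by $2K$. Let $\|z\|_{(S)}$ be the Euclidean norm of the coordinates of $z$ that are regular or belong to $S$. Given the data, for each $k$ and any set $J$ of subjects,

$$
E_\varepsilon\Big\|\sum_{i\in J}\varepsilon_iV_{ik}\Big\|_{(S)}\le C\sqrt{|J|s},\qquad E_\varepsilon\Big\|\sum_{i\in J}\varepsilon_iV_{ik}\Big\|_\infty\le C\sqrt{|J|\log(ep)} . \tag{S10}
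$$

For each $k$ separately, symmetrize, order the subjects by $U_{ik}$, and apply Lévy's inequality. Averaging over $k$ gives $E\sup_\tau\|G_\tau\|_{(S)}\le C\sqrt{s/n}$ and $E\sup_\tau\|G_\tau\|_\infty\le C\sqrt{\log(ep)/n}$. Changing one subject changes these suprema by at most $C\sqrt s/n$ and $C/n$, respectively. The bounded differences inequality therefore gives (S9).

Inequality (S7) still holds by the third moment bound. Put $\sigma_u=\sigma(u)$, $\phi(x)=\min\{1,(x/h-1)_+\}$ and

$$
M_u=\sum_{i,k}1\{U_{ik}\in I\}\,\phi(\sigma_uV_{ik}^\top u).
$$

The count in (S8) is at least $M_u$, and $EM_u\ge3\pi_0Na$. For each $k$, use symmetrization, contraction and (S10) with $J=\{i:U_{ik}\in I\}$. Over unit $u\in T_R$, this gives

$$
E\sup_u(EM_u-M_u)\le Cm\sqrt{na}\,\big\{\sqrt s+R\sqrt{\log(ep)}/\lambda_n\big\}\le CNa^{3/2}.
$$

Applying (F4) as in Step 1 of Lemma 4 proves (S8). ∎
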